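\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}

\newcommand{\aw}{\mathrm{aw}}
\newcommand{\maw}{\mathrm{maw}}
\newcommand{\hgt}{\mathrm{ht}}
\newcommand{\cg}[2]{\{#1\mid #2\}}
\newcommand{\st}{\mathord{\ast}}
\newcommand{\up}{\mathord{\uparrow}}
\newcommand{\down}{\mathord{\downarrow}}
\newcommand{\bl}{\mathord{\bullet}}
\newcommand{\wh}{\mathord{\circ}}
\newcommand{\capp}[1]{\widehat{#1}}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\begin{document}

\title{Mis\`ere atomic weights and the failure of\\ the mean value theorem}
\author{Claude}
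\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We define an atomic weight for mis\`ere play of finite \emph{dicot} (all-small) games. It obeys the two-ahead rule, and it is additive when one summand is \emph{docile}. The docile games form the largest class of dicots, closed under options, sums and negatives, in which the mis\`ere outcome of $g$ is the normal-play outcome of $g+\st$. They include all positions of \textsc{bipass}.

Our main result is that general dicots have no mean value theorem. Let $H(ng)$ be the largest number of units that Left can give away and still win the mis\`ere sum of $n$ copies of $g$, going second. The lower and upper limits of $H(ng)/n$ can be those of any bounded computable sequence of rationals, and no others. In particular, there is one dicot $g$ such that each player, for infinitely many $n$, wins $ng+x$ for every dicot $x$ of height at most $n$. The means that do exist are exactly the limit-computable reals, and their sign is undecidable.
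\end{abstract}

\section{Introduction}
Left and Right meet at a club which owns a great many copies of one board game. Each evening they set up one more copy than the evening before. A move is made on one board of the player's choice, and whoever makes the last move of the evening loses. The steward, who likes a close match, adds a few side boards that favor the weaker party. He expects that the right number of side boards will settle down to so many per copy.

If the last move won, and the game were all-small, he would be right. Atomic weight theory would give him the rate, a dyadic rational, from a calculation on a single board. Under the club's rule the rate may be $\pi$, or it may be uncomputable. There may also be no rate at all, with a lead proportional to the number of boards passing back and forth between the players forever.

\begin{example}\label{ex:ups}
The games $\up=\cg{0}{\st}$ and
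\[u=\cg{0,\st}{\st}\]
are equivalent in normal play, where each is worth one unit to Left. In mis\`ere play Right wins $\up$, whoever starts, and the second player wins $\up+\up$. The game $u$ behaves better, because Left can choose the parity with which it ends. It is the \textsc{bipass} strip $\bl\wh\wh$, and it will be our unit.
\end{example}

Larsson and Nowakowski \cite{LN} computed the atomic weights of \textsc{bipass}, and showed that a lead of two units wins this ruleset in mis\`ere play too. They pointed out that they knew of no general mis\`ere theory of this kind. Here we give one for all dicots, find a large class on which it is additive, and determine how badly additivity can fail for the multiples of a single game.

\subsection{Context and concepts}
A game is a \emph{dicot} if, in each of its followers (itself included), either both players can move or neither can. All games that we play are finite dicots, and they are regarded as game trees. The \emph{height} $\hgt(g)$ is the height of the tree. The negative $-g$ is obtained by exchanging the players, $g-h$ means $g+(-h)$, and $ng$ is a sum of $n$ copies of $g$ (of $|n|$ copies of $-g$, if $n<0$). The normal and mis\`ere outcomes are $o^+(g)$ and $o^-(g)$, with values L, R, N, P. The word `wins' refers to mis\`ere play unless we say otherwise. The symbols $\equiv$, $\ge$ and $\parallel$ between games always denote equivalence, order and incomparability in \emph{normal} play. See \cite{WW,C,S} for background.

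Mis\`ere two-ahead rules are known for several families. McKay, Milley and Nowakowski \cite{MMN} proved that $o^-(g)=o^+(g+\st)$ for sums of \textsc{hackenbush sprigs}, and asked which other games behave in this way. Lo \cite{Lo} treated flowers. The closest work to our Section~\ref{sec:docile} is by Rubinstein-Salzedo and Zhou \cite{RZ}. They give conditions for enlarging families with this `evil twin' property, and they prove a mis\`ere two-ahead rule for sums of colored wildflowers and impartial games. We know of no earlier mis\`ere weight defined on all dicots, and of no earlier counterexample to a mis\`ere mean value theorem.

Heap games can simulate computations \cite{Fi,LW}, but in those constructions one move changes several heaps. We need a disjunctive sum, and we need the answer to survive when the loser receives a linear number of extra moves. We borrow three ideas. Mis\`ere play is normal play followed by a star, as observed by Stromquist and Ullman \cite{SU}; see also \cite{Has}. An opponent can enforce a zero test by challenging it, as in counter games \cite{NPR}. Lastly, a machine whose counters may increase by error \cite{DL} can be controlled through a conserved total, as Mayr \cite{Ma} did for lossy counters.

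The paper is arranged as follows.
\begin{itemize}
\item Section~\ref{sec:maw} defines the mis\`ere atomic weight and states the main theorem;
\item Section~\ref{sec:docile} proves additivity for docile games, and reduces mis\`ere \textsc{bipass} to normal play;
\item Section~\ref{sec:endgames} builds a game that is harmless to Right once, but not twice;
\item Section~\ref{sec:debts} turns counter programs into disjunctive sums;
\item Section~\ref{sec:time} gives a program with a prescribed running time;
\item Section~\ref{sec:main} proves the main theorem;
\item Section~\ref{sec:imposs} shows what no mis\`ere theory of dicots can do.
\end{itemize}

\section{Mis\`ere atomic weight and the handicap}\label{sec:maw}
The atomic weight $\aw(g)$ of a dicot is a short normal-play game value. We use the following standard facts.

\begin{theorem}[Normal Play, \cite{WW,S}]\label{thm:normal}
The map $\aw$ is additive and order preserving, with $\aw(\up)=1$ and $\aw(\st m)=0$. In normal play, Left wins $g$ going first if $\aw(g)\ge1$, and whoever starts if $\aw(g)\ge2$. Moreover, every short game $X$ has a dyadic rational mean $\mu$: for some constant $C$ and all $n\ge1$, we have $n\mu-C\le nX\le n\mu+C$.
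\end{theorem}

\begin{definition}[Mis\`ere Atomic Weight]
Let $\capp0=\st$, and for $g\ne0$ let $\capp g=\cg{\capp{g^L}}{\capp{g^R}}$, where $g^L$ and $g^R$ range over the options of $g$. The \emph{mis\`ere atomic weight} of $g$ is $\maw(g)=\aw(\capp g)$.
\end{definition}

Thus $\capp g$ is $g$ with one more move appended to every play, so that $o^-(g)=o^+(\capp g)$ \cite{SU}. The usual calculus computes $\maw(g)$ from the mis\`ere weights of the options, with $\capp g$ in the comparison with the far star.

Write $g\succeq h$ if $o^-(g+x)\ge o^-(h+x)$ for all dicots $x$.

\begin{theorem}[Mis\`ere Atomic Weight Properties]\label{thm:props}
Let $g$, $h$ and $x$ be dicots.
\begin{enumerate}[(i)]
\item $\maw(-g)=-\maw(g)$, and $\maw(g)=0$ if $g$ is impartial.
\item Left wins $g$ going first if $\maw(g)\ge1$, and whoever starts if $\maw(g)\ge2$.
\item If $g\succeq h$, then $\maw(g)\ge\maw(h)$.
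\item If $k=\hgt(x)+2$, then $\capp g-k\up\le\capp{g+x}\le\capp g+k\up$. Hence adding $x$ changes the weight by at most $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Items (i) and (ii) follow from Theorem~\ref{thm:normal}.

For (iii) we use the comparison theorem for dicots \cite[Theorem 3]{FNS}. If $g\succeq h$, then for each $g^R$ there is an $h^R$ with $g^R\succeq h^R$ or a $g^{RL}\succeq h$, and symmetrically for each $h^L$. We prove $\capp g\ge\capp h$ by induction. If $g\neq0$, either alternative gives $\capp{g^R}\not\le\capp h$. If $g=0$, the only Right option of $\capp g$ is $0$, and $0\not\le\capp h$ because $o^-(h)\le o^-(0)=\mathrm N$. Symmetrically, no Left option of $\capp h$ is $\ge\capp g$.

For (iv), by symmetry, it suffices to prove that
\[\capp{g+x}-\capp g+k\up+\varepsilon\ge0\qquad\text{for all }k\ge\hgt(x)+2\text{ and }\varepsilon\in\{0,\st\}.\]
This holds if $x=0$. Otherwise we use induction on $\hgt(g)+\hgt(x)$, and let Right start in normal play. A move in $x$ leaves a game $\ge\up$. A move in either copy of $g$ is mirrored. Any other move, including the one in $-\capp g$ when $g=0$, amounts to decreasing $k$ by at most one and perhaps changing $\varepsilon$. Left answers it with any move in $x$.
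\end{proof}

Table~\ref{tab:values} shows that $\maw$ is neither additive nor determined by the normal-play value.

\begin{table}[htb]
\caption{Normal and mis\`ere weights of some small dicots.}\label{tab:values}
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}
$g$&Value of $g$&$o^-(g)$&Value of $\capp g$&$\aw$&$\maw$\\ \hline
$0$&$0$&N&$\st$&0&0\\
$\st$&$\st$&P&$0$&0&0\\
$\st2$&$\st2$&N&$\st2$&0&0\\
$u$&$\up$&N&$\up\st$&1&1\\
$\up$&$\up$&R&$\down$&1&$-1$\\
$\up+\up$&$2\up$&P&$0$&2&0\\
$\cg{\st}{\st2}$&$0$&L&$\up\st3$&0&1\\ \hline
\end{tabular}
\end{center}
\end{table}

One might hope that these are small endgame effects, which disappear on average, or that a better definition would remove them. To test this we use a quantity defined by outcomes alone.

\begin{definition}[Handicap]
The \emph{handicap} $H(g)$ is the largest integer $k$ such that Left wins $g-ku$ going second. The \emph{mean} of $g$ is $\lim_{n\to\infty}H(ng)/n$, if this limit exists.
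\end{definition}

We will see in Corollary~\ref{cor:H} that $H(g)$ is well defined. In normal play the corresponding limit always exists, and by Theorem~\ref{thm:normal} it is the mean of $\aw(g)$. Here is our main result.

\begin{theorem}\label{thm:main}
Let $(r_j)$ be a computable sequence of rationals, lying between integers $k$ and $k'$, where $k<k'$. There is a dicot $g\equiv k\up$ such that
\[\liminf_{n\to\infty}\frac{H(ng)}n=\liminf_{j\to\infty}r_j\qquad\text{and}\qquad\limsup_{n\to\infty}\frac{H(ng)}n=\limsup_{j\to\infty}r_j.\]
For large $n$ we have $H(ng)\up\le\capp{ng}\le(H(ng)+3)\up$, and hence $H(ng)\le\maw(ng)\le H(ng)+3$. The game $g$ can be computed from $k$, $k'$ and an algorithm for $(r_j)$.

Conversely, for every dicot $g$, the sequence $H(ng)/n$ is bounded and computable.
\end{theorem}

So the possible pairs of lower and upper limits are restricted by computability and by nothing else. Note that every bounded nonnegative computable sequence is served by a game of normal-play value $0$.

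\section{Docile games, and mis\`ere \textsc{bipass}}\label{sec:docile}
\begin{definition}[Docile]
A dicot $g$ is \emph{docile} if $\capp{h}\equiv h+\st$ for every follower $h$ of $g$.
\end{definition}

By Table~\ref{tab:values}, the games $\st$ and $u$ are docile. A docile game acts on every dicot through its normal-play value alone.

\begin{lemma}\label{lem:translate}
If $g$ is docile and $x$ is any dicot, then $\capp{g+x}\equiv g+\capp x$. The docile games are closed under options, sums and negatives.
\end{lemma}
\begin{proof}
If $x=0$, this is the definition. Otherwise the Left options of $\capp{g+x}$ are $\capp{g^L+x}$ and $\capp{g+x^L}$. By induction they are equivalent to $g^L+\capp x$ and $g+\capp{x^L}$, which are the Left options of $g+\capp x$. The same holds for Right. If $x$ is also docile, then $\capp{g+x}\equiv g+x+\st$, and likewise for all followers. The other closure properties are clear.
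\end{proof}

\begin{corollary}\label{cor:H}
For every dicot $g$, we have $H(g)=\max\{k:\capp g\ge k\up\}$ and $|H(g)|\le\hgt(g)+4$. Moreover $H(g)\le\maw(g)$, and $\maw(g)\ge k+2$ implies $H(g)\ge k$.
\end{corollary}
\begin{proof}
We have $\capp{g-ku}\equiv\capp g-k\up$. The bound follows from Theorem~\ref{thm:props}(iv) and $2\down<\capp0<2\up$. The rest is Theorem~\ref{thm:normal}.
\end{proof}

\begin{lemma}\label{lem:test}
Suppose that $g\ne0$, that all options of $g$ are docile, and that $g\parallel\capp g$. Then $g$ is docile.
\end{lemma}
\begin{proof}
We have $\capp g\equiv\cg{g^L+\st}{g^R+\st}$. Adding $g$ as an option for both players gives $g+\st$. By the gift horse principle, this does not change the value.
\end{proof}

Docility of a closed class can be read off from its outcomes.

\begin{theorem}\label{thm:docile}
Let $\mathcal C$ be a set of dicots, closed under options, sums and negatives. Then $o^-(g)=o^+(g+\st)$ for all $g\in\mathcal C$ if and only if every game in $\mathcal C$ is docile. In this case, for all $g\in\mathcal C$ and all dicots $x$,
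\[\maw(g)=\aw(g)\qquad\text{and}\qquad\maw(g+x)=\maw(g)+\maw(x).\]
\end{theorem}
\begin{proof}
Docility gives the outcome identity by definition, and the two formulas by Lemma~\ref{lem:translate}.

Conversely, assume the outcome identity. Let $g\in\mathcal C$ be nonzero, with docile options. Since $o^-(g-g)=o^+(\st)=\mathrm N$, Left has a winning move in $g-g$. Replacing $g$ by $-g$ if necessary, we may assume that it is to $g-g^R$. This has two consequences.

First, Lemma~\ref{lem:translate} gives $\capp g-g^R\ge0$. Since $g\not\ge g^R$, we get $g\not\ge\capp g$. Second, the outcome identity gives $g-g^R+\st\ge0$, that is, $g\ge\capp{g^R}$. Since $\capp{g^R}$ is a Right option of $\capp g$, we get $g\not\le\capp g$. By Lemma~\ref{lem:test}, $g$ is docile.
\end{proof}

For example, sums of \textsc{hackenbush sprigs} are docile, by \cite[Corollary 5.2]{MMN}.

In \textsc{bipass}, Left jumps a black stone to the right over some consecutive white stones, and Right jumps a white stone to the left over some consecutive black stones. White stones at the left end and black stones at the right end are removed. Let $\Delta$ be the number of white stones minus the number of black stones. We use the following results of \cite{LN}.
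\begin{itemize}
\item A sum of strips has atomic weight $\Delta$. If it has an odd number of non-empty strips and $\Delta=0$, then it is $\parallel0$.
\item Left can increase $\Delta$ on a strip exactly when it has at least two black stones. This move, the \emph{unit-bypass}, adds one to $\Delta$ and leaves the strip non-empty. The same holds for Right, with colors and signs exchanged.
\item $\bl\wh^{k+1}\equiv k(\up\st)+\st$ for $k\ge0$.
\end{itemize}

\begin{proposition}
Every sum $g$ of \textsc{bipass} strips is docile. Hence $o^-(g)=o^+(g+\st)$, and $\maw(g+x)=\Delta(g)+\maw(x)$ for every dicot $x$.
\end{proposition}
\begin{proof}
Let $s$ be a non-empty strip, and assume that all strips of smaller height are docile. The negative of a strip is a strip. So, by Lemma~\ref{lem:test} and symmetry, it suffices to prove $s\not\ge\capp s$.\medskip

\noindent\emph{Case 1, Left has a unit-bypass, to $s'$:} The game $s'-s+\bl\wh$ has three strips and $\Delta=1$. Any Right move leaves either $\Delta\ge1$, or three strips with $\Delta=0$. In both cases Left wins going first in normal play. Hence $s'+\st\ge s$. Thus $\capp s$ has a Left option $\ge s$, and so $s\not\ge\capp s$.\medskip

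\noindent\emph{Case 2, $s=\bl\wh^{k+1}$:} If $k=0$, then $s=\st$. Otherwise Left has options $0$ and $\st$, and Right's only option is $\bl\wh^k$. Therefore
\[\capp s\ge\cg{0,\st}{(k-1)(\up\st)}\ge k(\up\st)\equiv s+\st,\]
by the canonical forms $\up\st\equiv\cg{0,\st}{0}$ and $k(\up\st)\equiv\cg{0}{(k-1)(\up\st)}$ for $k\ge2$. Since $s\not\ge s+\st$, we are done.
\end{proof}

In particular, the mis\`ere two-ahead rule of \cite{LN} remains true when any impartial games are added to the strips.

\section{Harmless once, but not twice}\label{sec:endgames}
We now begin the construction for Theorem~\ref{thm:main}. Call a nim-heap \emph{big} if its size is at least two. Recall that a \textsc{nim} position with a big heap has the same outcome in both conventions \cite{Bo}. The next definition is a one-sided version of such a position with nim-sum zero.

\begin{definition}[Solid and Secure]
A dicot $y\ne0$ is \emph{solid} if each of its Left options has either a solid Right option, or docile Right options $z\le0$ and $z'\le\st$. A dicot $x$ is \emph{secure} if Right, going second, wins $x$ and also $x+y$ for every solid $y$.
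\end{definition}

By Lemma~\ref{lem:translate}, such a $z$ is at least as good for Right as $0$ in every sum, and $z'$ is at least as good as $\st$.

\begin{lemma}\label{lem:solid}\leavevmode
\begin{enumerate}[(i)]
\item Right wins a solid game going second.
\item The sum of two solid games is solid. The sum of a secure game and a solid game is secure.
\item If $x\ne0$ and each Left option of $x$ has a secure Right option, then $x$ is secure.
\item A sum of nim-heaps and copies of $-u$ is solid if it is $\le0$ and has a big heap.
\end{enumerate}
\end{lemma}
\begin{proof}
All parts are by induction on height. For (i), Right replies to a solid game or to $z'$.

For (ii), first let $y$ be solid and $z_0\le0$ docile. We claim that $y+z_0$ is solid. A Left move in $z_0$ is answered by a move to some $z_0^{LR}\le0$. After a Left move in $y$, Right has a solid reply there, or he has the options $z+z_0$ and $z'+z_0$. This proves the claim. In a sum of two solid games, Right replies in the component where Left moved, and makes it either solid or docile and $\le0$. The result is solid, by induction or by the claim. The second statement follows from the first.

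For (iii), Right answers a move in $x$ with a secure option. He answers a move in the solid summand with a solid option or with $z$.

For (iv), let $y$ be such a sum, and recall that $-u=\cg{\st}{0,\st}$. Each $y^L$ has a Right option $z\le0$. If $z$ has a big heap, it is solid. Otherwise $z$ is docile, and there are two cases. If $y^L$ has a big heap, Right has just reduced it to size $0$ or $1$, and the other choice gives $z'\equiv z+\st\le\st$. If $y^L$ has no big heap, then Left moved in the only big heap of $y$. Since $y\le0$, it contains a copy of $-u$, and so does $y^L$. Right's two moves in this copy give docile games of values $j\down$ and $j\down+\st$, for some $j\ge0$.
\end{proof}

If Right could always combine his winning strategies on separate summands, then a good rate for one $n$ would give him about the same rate for all larger $n$. The following game $B$ prevents this:
\begin{align*}
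Z&=\cg{\st}{\st2},&M&=\cg{0}{Z},&E&=\cg{0}{\st2+\st2},\\
A&=\cg{\st,E}{\st},&Y&=\cg{0,\st3}{A,M},&B&=\cg{\st2,Y}{\st3}.
\end{align*}

\begin{lemma}\label{lem:B}
The game $B$ is secure, but Left wins $B+B$ going first.
\end{lemma}
\begin{proof}
Left loses $\st$, $M$ and $E$ going first, since her only move is to $0$. Hence Right wins $B$ going second: he moves $\st2$ to $\st$, or $Y$ to $M$. He also wins $A+\st$ going second: he moves $\st+\st$ or $A$ to $\st$, and $E+\st$ to $E$.

Let $y$ be solid. We show by induction on $y$ that Right wins $A+y$ and $B+y$ going second. He answers a move in $y$ with a solid option, if there is one. Otherwise he moves to $A+z'$ or $B+z$, respectively. He answers $\st+y$ and $\st2+y$ with $y$, and $E+y$ with the solid game $\st2+\st2+y$. Finally, he answers $Y+y$ with $A+y$. Thus $B$ is secure.

From $B+B$, Left moves to $Y+B$, and continues by the following table. It lists every Right option, followed by her reply.
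\[\begin{array}{l|lll}
Y+B&Y+\st3\to\st3+\st3,&M+B\to B,&A+B\to A+Y\\
A+Y&\st+Y\to\st,&A+A\to A+\st,&A+M\to E+M\\
A+\st&A\to\st,&\st+\st\to\st&\\
E+M&\st2+\st2+M\to\st2+\st2,&E+Z\to Z&\\
B&\st3\to\st&&\\
Z&\st2\to\st&&
\end{array}\]
Every line of play ends with Right to move in $\st$, $\st2+\st2$ or $\st3+\st3$.
\end{proof}

\section{Programs as sums of debts and credits}\label{sec:debts}
\begin{definition}[Program]
A \emph{program} has counters $1,\dots,d$, of which counter $1$ is the \emph{input}. It has finitely many states, and finitely many \emph{transitions} $(s,\mathbf v,t)$ from a state $s$ to a state $t$, where $\mathbf v\in\mathbb Z^d$. One state $f$ is \emph{final}, and no transition leaves it. Some non-final states are \emph{guarded}, each by one counter. Some unguarded non-final states are \emph{reading} states. Every transition from a non-reading state has $v_1=0$ and leads to a non-reading state.

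A \emph{run} of length $p$ is a sequence $(s_0,\mathbf x_0),\dots,(s_p,\mathbf x_p)=(f,\mathbf 0)$ of states and vectors of nonnegative integers, such that
\begin{itemize}
\item for each $i<p$ there is a transition $(s_i,\mathbf v,s_{i+1})$ with $\mathbf x_{i+1}\ge\mathbf x_i+\mathbf v$;
\item if $s_i$ is guarded by $c$, then counter $c$ is zero in $\mathbf x_i$.
\end{itemize}
The \emph{running time} $T(q)$ is the least length of a run that starts in a reading state with the vector $(q,0,\dots,0)$, or $\infty$ if there is none.
\end{definition}

The inequality lets counters increase spontaneously, and lets an empty counter be decremented. A run remains a run if its first vector is decreased, so $T$ is nondecreasing. The input is zero at every non-reading state of a run, because it cannot decrease afterwards.

We make two changes to a given program, neither of which affects $T$. First, let $V$ bound the absolute values of the entries of its vectors. For each counter $c$, add an unguarded, non-reading \emph{audit state} $\bot_c$, with one transition to itself and one to $f$. Both have the entry $0$ at counters $1$ and $c$, and $-V$ elsewhere. Second, replace each non-final state by an even and an odd copy, and let every transition between non-final states switch parity. Now \emph{no transition leads from a state to itself}. If $s$ is guarded by $c$, let $s^\circ$ be the even copy of $\bot_c$.

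Give the counters and the non-final states distinct odd labels $\ell(a)\ge7$. If $a$ is a counter or an unguarded non-final state, its \emph{debt} and its \emph{credit} are
\[D_a=\cg{\st}{\st\ell(a)},\qquad C_a=\cg{\st\ell(a)}{\st3}.\]
For a guarded state $s$ they are
\[D_s=\cg{\st,\ D_{s^\circ}+\st5}{\st\ell(s)},\qquad C_s=\cg{\st\ell(s)}{C_{s^\circ}+\st5}.\]
Left's move to $D_{s^\circ}+\st5$ is called an \emph{audit}. The final state has the debt $D_f=B$ and no credit. Each transition $\tau=(s,\mathbf v,t)$ gives an \emph{instruction}
\[I_\tau=C_s+D_t+\sum_{c:\,v_c>0}v_cD_c+\sum_{c:\,v_c<0}|v_c|C_c.\]
Finally, let
\[J=\cg{\st2+\st2}{\st2+\st2,\ I_\tau\text{ for all }\tau},\qquad F=\cg{J}{\st3}.\]
When Left opens a copy of $F$, Right may perform one step of the program. The debts record the state and the counters. He can afford to be left with one $B$, but not with two, so he cannot split the input among several runs.

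\begin{theorem}\label{thm:sim}
Consider a program with running time $T$, and integers $p,q,k\ge0$.
\begin{enumerate}[(i)]
\item If $k$ is even, $k\le q$ and $T(q-k)\le p$, then Right wins $pF+qD_1-ku$ going second.
\item If $k\le q-2$ and $T(q-k-1)>p$, then Left wins $pF+qD_1-ku$ going second.
\end{enumerate}
\end{theorem}

We start with Right's strategy.

\begin{lemma}\label{lem:pairs}
The games $F$ and $2D_1-2u$ are solid, and so are $C_a$ and $D_a+C_a$ for all $a\ne f$.
\end{lemma}
\begin{proof}
We use Lemma~\ref{lem:solid} throughout. In $F$, Right moves $J$ to $\st2+\st2$. The only Left option of $C_a$ has the options $0$ and $\st$.

Consider $D_a+C_a$, first for unguarded $a$ and then for guarded $a$. If Left moves $D_a$ to $\st$, Right removes this star. If she moves in $C_a$, he moves in $D_a$, leaving $\st\ell(a)+\st\ell(a)$. If she audits, he moves in $C_a$, leaving $(D_{a^\circ}+C_{a^\circ})+(\st5+\st5)$.

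For $2D_1-2u$, put $\ell=\ell(1)$, and recall that $\down+\st m\le0$ for $m\ne1$. Whatever Left does, Right moves in a remaining $D_1$. The result is either $\st+\st\ell-2u$, which is solid, or
\[y=D_1+\st\ell+\st-u.\]
We check that $y$ is solid. If Left moves $D_1$ to $\st$, Right removes this star, leaving $\st\ell+\st-u\le0$. Otherwise he moves $D_1$ to $\st\ell$. If she moved in $-u$, this leaves heaps of nim-sum $0$. If she moved in a heap, it leaves $-u$ and heaps whose nim-sum is not $1$. In each case Lemma~\ref{lem:solid}(iv) applies.
\end{proof}

\begin{lemma}\label{lem:right}
Suppose that a run of length $p$ starts at $(s,\mathbf x)$. Then $pF+D_s+\sum_cx_cD_c$ is secure. If $s\neq f$, it is also secure with $D_s$ omitted.
\end{lemma}
\begin{proof}
We use induction on the height of the game. If $p=0$, the game is $B$. Otherwise $s\ne f$, and by Lemma~\ref{lem:solid}(iii) it suffices to find a secure reply to each Left move.\medskip

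\noindent\emph{Case 1, Left moves a debt to $\st$:} Right removes the star, and induction applies.\medskip

\noindent\emph{Case 2, Left audits $D_s$:} Right removes the heap $\st5$. If $c$ is the guard of $s$, then $x_c=x_1=0$. Every other entry of $\mathbf x$ is at most $pV$, since the run ends at $\mathbf 0$. Hence a run of length $p$ starts at $(s^\circ,\mathbf x)$, and induction applies.\medskip

\noindent\emph{Case 3, Left moves an $F$ to $J$:} Right moves to $I_\tau$, where $\tau=(s,\mathbf v,t)$ is the first transition of the run. Pair as many credits $C_a$ as possible with debts $D_a$. The pairs and the unpaired credits are solid. What remains is
\[(p-1)F+D_t+\sum_c\max(x_c+v_c,0)\,D_c.\]
These coefficients are bounded by the next vector of the run, so this game is secure by induction. By Lemma~\ref{lem:solid}(ii), so is the whole position.
\end{proof}

We turn to Left. Call $F$, the debts and the credits \emph{tokens}. A position is \emph{plain} if it is a sum of tokens, nim-heaps and copies of $J$. Its \emph{nim-sum} is computed by ignoring the tokens and counting each $J$ as a heap of size one. A plain position is \emph{rich} if it contains a token, a $J$ or a big heap.

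Every Right option of a plain position is plain. A Right move in a token changes the nim-sum by $3$, $5$ or some $\ell(a)$, in the sense of nim-addition, and none of these numbers is a power of two. A Right move in $J$ changes it by $1$. If a token or a $J$ is present, every Right move leaves a rich position.

\begin{lemma}\label{lem:rich}
Left wins a rich position going first if its nim-sum is nonzero, and going second if its nim-sum is zero.
\end{lemma}
\begin{proof}
If there are only heaps, this is mis\`ere \textsc{nim}. Otherwise a token or a $J$ is present. If the nim-sum is zero, any Right move leaves a rich position of nonzero nim-sum. If it is nonzero, Left makes the usual \textsc{nim} move, where removing a $J$ means moving it to $\st2+\st2$. This leaves a rich position of nim-sum zero. The result follows by induction.
\end{proof}

\begin{lemma}\label{lem:left}
If $q\ge1$ and $T(q)>p$, then Left wins, going first, the sum of $pF+qD_1$ and any nim-heaps.
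\end{lemma}
\begin{proof}
By Lemma~\ref{lem:rich}, we may assume that the nim-sum is zero. For the same reason we may assume that Right restores nim-sum zero whenever Left's move leaves a token on the board. Left uses the first of the following rules that applies. With each rule we list all of Right's restoring replies. They show that no $J$ is present at Left's turns.
\begin{enumerate}
\item If there is a non-empty heap, she subtracts from it a power of two that occurs in its binary expansion. Right must reply in a heap.
\item If there is a credit $C_a$, she moves it to $\st\ell(a)$. Right must remove this heap, or move a debt $D_a$ to $\st\ell(a)$. In the second case we say that the credit \emph{cancels} the debt.
\item If there is exactly one state debt, its state is guarded by $c$, and a debt $D_c$ is present, then she audits. Right must remove the heap $\st5$.
\item If there is an $F$, she moves it to $J$. Right must move this $J$ to $\st2+\st2$ or to an instruction.
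\end{enumerate}
Here $B$ counts as a state debt. Say that an instruction is \emph{settled} when all credits and heaps have next disappeared. This happens before another $F$ is opened.

A debt is always present. Indeed, the copies of $D_1$ stay until the first instruction, and an instruction cannot cancel its own state debt, because $s\ne t$. Each instruction adds one state debt and cancels at most one. So the number of state debts, counted each time an instruction is settled, is positive and never decreases.

When no rule applies, the position is a non-empty sum of debts. We claim that it is not $B$ alone. Suppose that it is. Then there was exactly one state debt each time an instruction was settled. Hence every instruction after the first cancelled the previous state debt, and so its transition started in the state of that debt.

Left cannot have audited. After an audit for the counter $c$, all further transitions would start in copies of $\bot_c$. They provide no credit $C_c$, so a debt $D_c$ would have survived.

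The chosen transitions therefore form a path, of length at most $p$, ending in $f$. Let $\mathbf x_0=(q,0,\dots,0)$, and let $\mathbf x_i$ count the counter debts when the $i$th instruction is settled. Each credit cancels at most one debt, so these vectors satisfy the inequalities of a run, and the last one is $\mathbf 0$. The input fell from $q\ge1$ to zero, so the path starts in a reading state, which is unguarded. The later guards hold because rule 3 never applied. This is a run of length at most $p<T(q)$, a contradiction. The claim follows.

As long as another debt remains, Left can now discard any debt, by moving it to $\st$, or to $\st2$ if it is $B$. Right must remove the new heap. If some debt is not $B$, she discards all the others, and then wins by moving the last one to $\st$. Otherwise there are at least two copies of $B$. She discards all but two, and wins by Lemma~\ref{lem:B}.
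\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
For (i), put $p'=T(q-k)$. The position is the sum of $p'F+(q-k)D_1$, which is secure by Lemma~\ref{lem:right}, and copies of the solid games $F$ and $2D_1-2u$.

For (ii), Left moves a copy of $-u$ to $\st$ as long as there is one. At her first turn without one, Right has made at most $k+1$ moves. Each of them left only a nim-heap in the component where he played. So the position consists of $p'F+q'D_1$ and heaps, where $p'\le p$ and $q'\ge q-k-1\ge1$. Since $T(q')>p'$, Lemma~\ref{lem:left} applies.
\end{proof}

\section{A program with a prescribed running time}\label{sec:time}
Let $(\rho_j)_{j\ge0}$ be a computable sequence of rationals in $[0,1]$, with $\rho_{j+1}-\rho_j\to0$. We first slow it down. Fix a Turing machine that prints its terms in order, finishing at most one term in each step. Let $\log^*t$ be the number of times that $\log_2$ must be applied to $t$ to get a number at most $1$. Let $j(t)$ be the index of the last term printed within $\log^*t$ steps, or $0$ if there is none, and put $\rho(t)=\rho_{j(t)}$.

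The function $j(t)$ is nondecreasing and takes every nonnegative integer value. It increases by at most two between $t$ and $2^{2^t}$. Hence
\begin{equation}\label{eq:slow}
\rho(t')=\rho(t)+o(1)\quad\text{as }t\to\infty,\text{ uniformly for }t\le t'\le2^{2^t}.
\end{equation}

\begin{proposition}\label{prop:time}
There is a program, computable from an algorithm for $(\rho_j)$, whose running time satisfies $T(q)\ge q$ and $T(q)=(1+\rho(q)+o(1))\,q$.
\end{proposition}

The difficulty is that a run may increase any counter at any time. We must arrange that this never saves a linear number of steps.

Let $S$ be the set of integers $t\ge1$ with $\lfloor t\rho(t)\rfloor>\lfloor(t-1)\rho(t)\rfloor$, and let $\sigma(n)$ count its elements up to $n$. The integers between $\log_2n$ and $n$ form at most two intervals on which $\rho$ is constant. On each of them the count telescopes, and so \eqref{eq:slow} gives
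\begin{equation}\label{eq:density}
\sigma(n)=(\rho(n)+o(1))\,n.
\end{equation}

A \emph{conservative machine} is an error-free deterministic machine with counters $y_1,\dots,y_m$. Apart from `accept' and `reject', its commands have the form: if $y_i=0$, go to one command; otherwise move a unit from $y_i$ to $y_{i'}$, and go to another.

\begin{lemma}\label{lem:machine}
One can compute a conservative machine, with $m\ge2$, which, started at $(t,0,\dots,0)$ with $t\ge1$, decides whether $t\in S$ in time polynomial in $t$.
\end{lemma}
\begin{proof}
Given a blank word of length $t-1$, a Turing machine can decide whether $t\in S$ in logarithmic space. By Hartmanis \cite{Ha}, a deterministic logarithmic-space machine can be effectively simulated by a deterministic two-way automaton with finitely many heads. The heads divide the distance $t$ between the end markers into gaps. Keep these gaps in the counters, and the order of the heads in the finite control. Moving a head transfers a unit between two gaps, and coincidences of heads and markers are found by zero tests. The machine halts and has only polynomially many configurations, so it halts in polynomial time.
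\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:time}]
The counters are the input, $y_1,\dots,y_m$, and $w,w',e,e',b$. Call $y_1+\dots+y_m$ the \emph{level}. To \emph{empty} one counter into another means to repeat a loop that subtracts one from the first and adds one to the second, and then to leave through a state guarded by the first. In any run, the number of repetitions is at least the initial value of the first counter. The program has four consecutive stages.\medskip

\noindent\emph{Stage 1.} There are two reading states, each with a loop. The first loop subtracts one from the input and from $y_2$, and adds one to $y_1$. The second does the same with $y_1$ and $y_2$ exchanged. From either state one may go to the other, or to Stage 2, adding one to $w$.\medskip

\noindent\emph{Stage 2.} Empty $w$ into $w'$ and $e$ simultaneously, and then empty $w'$ into $w$. Repeat the following any number of times: add one to $y_1$ and subtract one from $e$; empty $e$ into $e'$, but subtracting two from $e$ at each step; empty $e'$ into $e$. Leave through a state guarded by $e$.\medskip

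\noindent\emph{Stage 3.} Repeat the following \emph{round} any number of times: empty $y_2,\dots,y_m$ into $y_1$; simulate the machine of Lemma~\ref{lem:machine}; add one to $b$ if it accepts; subtract one from any one of the $y_i$. In the simulation, the zero branch of a command passes through a state guarded by $y_i$, and the other branch subtracts one from $y_i$ and adds one to $y_{i'}$. Leave the stage through states guarded by $y_1,\dots,y_m$ in turn.\medskip

\noindent\emph{Stage 4.} Repeat the following any number of times: subtract one from $b$, and empty $w$ into $w'$ on odd repetitions, or $w'$ into $w$ on even ones. Then pass through a loop that subtracts one from both $w$ and $w'$, and go to $f$.\medskip

\noindent\emph{The lower bound.} Consider any run on input $q$. Let $W\ge1$ be the value of $w$ after Stage 1, and let $\Lambda$ be the level after Stage 2. The level does not decrease in these two stages.

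Stage 1 has at least $q$ loop steps, so $T(q)\ge q$. They are divided among at most $W$ stays in the reading states. During one stay, each loop step increases the same $y_i$, so there are at most $\Lambda$ of them. Hence $q\le W\Lambda$.

In Stage 2, the repetitions start with $e\ge W$ and end with $e=0$. Each leaves $e+1$ at least half as large as it was, and adds one to the level. Hence $W<2^\Lambda$, and so $q\le\Lambda2^\Lambda\le2^{2^\Lambda}$.

Stage 3 takes the level from $\Lambda$ to $0$. Within a round, the level can decrease only at the last step, and only by one. So for each $t$ with $1\le t\le\Lambda$, some round starts at level $t$ and ends at level $t-1$. In that round no $y_i$ increases spontaneously or is decremented when empty, since either event would raise the level. Thus the round simulates the machine correctly on $t$. It follows that Stage 3 ends with $b\ge\sigma(\Lambda)$.

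Stage 4 therefore has at least $\sigma(\Lambda)$ repetitions, of at least $W$ steps each. If $\Lambda\le q$, then \eqref{eq:slow} and \eqref{eq:density} give
\[W\sigma(\Lambda)\ge q\,\sigma(\Lambda)/\Lambda=(\rho(q)+o(1))\,q.\]
If $\Lambda>q$, then $W\sigma(\Lambda)\ge\sigma(q)$, which gives the same bound. Hence $T(q)\ge(1+\rho(q)-o(1))\,q$.\medskip

\noindent\emph{The upper bound.} Put $K=\lceil(\log_2q)^2\rceil$ and $W=\lceil q/K\rceil$. At each step take the least permitted vector. In Stage 1 make $W$ stays, of $K$ loop steps each. This takes $q+o(q)$ steps, and ends with input $0$, level $K$ and $w=W$. After that, leave each loop as soon as its counters are zero, and follow the true branch of each command.

Stage 2 takes $O(W)$ steps, and raises the level to $\Lambda=K+O(\log q)$. Stage 3 takes a number of steps polynomial in $\Lambda$, and gives $b=\sigma(\Lambda)$. Stage 4 takes $\sigma(\Lambda)(W+O(1))+O(W)$ steps, and leaves all counters at zero. Since $W\Lambda=(1+o(1))q$, the total is $(1+\rho(q)+o(1))\,q$, again by \eqref{eq:slow} and \eqref{eq:density}.
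\end{proof}

\section{The main theorem}\label{sec:main}
We now put the program and the games together.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The converse statement follows from Corollary~\ref{cor:H}, because $\hgt(ng)=n\,\hgt(g)$ and outcomes of finite games are computable.

Let $(r_j)$, $k$ and $k'$ be given. Insert $j$ equally spaced terms between $r_j$ and $r_{j+1}$, for each $j$. This preserves the lower and upper limits, so we may assume that $r_{j+1}-r_j\to0$. Put
\[m=2(k'-k),\qquad\theta_j=\frac{r_j-k}{m}\in[0,\tfrac12],\qquad\rho_j=\frac{\theta_j}{1-\theta_j}\in[0,1].\]
Take the program of Proposition~\ref{prop:time} for $(\rho_j)$, and the corresponding games of Section~\ref{sec:debts}. Let $G=F+D_1$. The second player wins each of $F$ and $D_1$ in normal play, so $G\equiv0$.

For large $n$, let $q_n$ be the largest $q$ with $T(q)\le n$. By Proposition~\ref{prop:time}, we have $n/3\le q_n\le n$. Since $T(q_n)\le n<T(q_n+1)$, the same proposition and \eqref{eq:slow} give $q_n=n/(1+\rho(n))+o(n)$. Thus $d_n=n-q_n$ satisfies
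\begin{equation}\label{eq:dn}
\frac{d_n}n=\frac{\rho(n)}{1+\rho(n)}+o(1)=\theta_{j(n)}+o(1).
\end{equation}
We claim that
\begin{equation}\label{eq:squeeze}
(d_n-2)\up\le\capp{nG}\le(d_n+1)\up.
\end{equation}
Apply Theorem~\ref{thm:sim} with $p=q=n$. For the upper bound use part (i), with the number of units equal to whichever of $d_n$ and $d_n+1$ is even. For the lower bound, if $d_n\ge2$, use part (ii) with $d_n-2$ units. If $d_n<2$, it suffices that $\capp{nG}\ge0$, which holds by Lemma~\ref{lem:rich}. In each case Lemma~\ref{lem:translate} converts the outcome into the stated inequality.

Now let $g=mG+ku$, so that $g\equiv k\up$. By Lemma~\ref{lem:translate}, we have $\capp{ng}\equiv\capp{mnG}+kn\up$. By \eqref{eq:squeeze} and Corollary~\ref{cor:H}, the handicap $H(ng)$ lies between $d_{mn}+kn-2$ and $d_{mn}+kn+1$, and
\[H(ng)\up\le\capp{ng}\le(H(ng)+3)\up.\]
Finally, \eqref{eq:dn} and \eqref{eq:slow} give
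\[\frac{H(ng)}n=m\,\theta_{j(n)}+k+o(1)=r_{j(n)}+o(1).\]
Since $j(n)$ is nondecreasing and takes every value, the lower and upper limits are those of $(r_j)$. Every step of the construction is effective.
\end{proof}

\section{Impossible mis\`ere theories}\label{sec:imposs}
The first consequence mentions neither weights nor units.

\begin{corollary}\label{cor:swing}
There is a dicot $g$ with both of the following properties, whoever starts.
\begin{itemize}
\item For infinitely many $n$, Left wins $ng+x$ for every dicot $x$ of height at most $n$.
\item For infinitely many $n$, Right wins $ng+x$ for every dicot $x$ of height at most $n$.
\end{itemize}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $r_j=2(-1)^j$. For infinitely many $n$ we have $\capp{ng}\ge(n+3)\up$. Then $\capp{ng+x}\ge\up>0$, by Theorem~\ref{thm:props}(iv). For infinitely many other $n$ we have $\capp{ng}\le(n+3)\down$, and the argument is symmetric.
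\end{proof}

So the failure of additivity cannot be repaired by changing the definition of the weight.

\begin{corollary}
Let $g$ be as in Corollary~\ref{cor:swing}. Let $\varphi$ be an additive map from the sums of copies of $g$, $u$ and $-u$ to the reals, or to the short normal-play values, with $\varphi(\pm u)=\pm1$. Then there is no constant $c$ such that Left wins whenever $\varphi\ge c$ and Right wins whenever $\varphi\le-c$.
\end{corollary}
\begin{proof}
Suppose that $c$ exists. By symmetry, assume that $\varphi(g)$ has nonnegative mean, where a real number is its own mean. By Theorem~\ref{thm:normal}, there is an integer $k\ge0$ such that $\varphi(ng+ku)\ge c$ for all $n$. But Right wins $ng+ku$ for infinitely many $n$.
\end{proof}

A real number is \emph{limit-computable} if it is the limit of a computable sequence of rationals. Examples are $\pi$ and Chaitin's halting probability.

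\begin{corollary}
A real number is the mean of a dicot if and only if it is limit-computable. No algorithm, given a dicot whose mean is promised to be $1$ or $-1$, decides which it is.
\end{corollary}
\begin{proof}
The first statement is Theorem~\ref{thm:main} for convergent sequences. For the second, given a Turing machine, let $r_j=1$ if it halts within $j$ steps, and $r_j=-1$ otherwise. Theorem~\ref{thm:main} computes a dicot whose mean is $1$ if the machine halts, and $-1$ if it does not.
\end{proof}

\section{Further reflections}
For docile games, the normal-play theory of atomic weights carries over to mis\`ere play, and every mean exists and is a dyadic rational. The games in Theorem~\ref{thm:main} are at the other extreme. They were built for the purpose, and we do not claim that they occur in any ruleset that is actually played. On the other hand, the form $\up$ of Example~\ref{ex:ups} already occurs in \textsc{clobber}, so that ruleset is not docile.

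\begin{problem}
Does every \textsc{clobber} position have a mean in mis\`ere play?
\end{problem}

Our construction relies on big nim-heaps, and these are not invertible in mis\`ere dicot play \cite{FNS}.

\begin{problem}
Does every invertible dicot have a mean? If so, is it rational?
\end{problem}

The forms $\up$ and $u$ have the same normal-play value, and only one of them is docile.

\begin{problem}
Which all-small values have a docile form?
\end{problem}

\end{document}
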